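\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\As}{A_{\mathrm{s}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Which systems admit a Koopman-based\\ feedback design with an invariant dictionary?}
\author{Claude}
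\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability guarantees for Koopman-based feedback design have been derived under two hypotheses: a finite dictionary containing the state is invariant, and linear matrix inequalities for the lifted bilinear system are feasible.
We ask which nonlinear systems satisfy both.
We answer this completely for real-analytic control-affine systems that are either accessible at an equilibrium with invertible Jacobian or accessible on all of $\bbR^n$.
A suitable dictionary exists if and only if the linearization is stabilizable and, in coordinates with polynomial inverse, the system is a triangular interconnection of bilinear blocks with polynomial couplings that satisfies an explicit eigenvalue condition.
For an invertible Jacobian, the triangular form is forced by any controller that steers the exact lifted system to zero from a full neighborhood.
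The class does not grow if invariance holds only asymptotically along dictionaries of arbitrary size, provided that the liftings and surrogate matrices stay bounded and the tolerated error is fixed.
If we assume only accessibility at the equilibrium, or only an invertible Jacobian, the triangular form can fail, but analytic observables must still be algebraic functions.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ifting} a nonlinear control system to a higher-dimensional bilinear one has become a common route from data to feedback laws~\cite{overview}.
The lifting is defined by a dictionary of observables, and the bilinear surrogate is exact if the dictionary is invariant under the Koopman generators.
For invariant dictionaries containing the state, Str\"asser et al.~\cite{source} bound the estimation error and derive linear matrix inequalities (LMIs) whose feasibility implies exponential stability of the nonlinear closed loop.
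A sampled-data counterpart is given in~\cite{safedmd}.
The guarantee thus has two hypotheses, invariance and feasibility, and both are stated in terms of the lifting.
To the best of our knowledge, it has not been determined what they jointly say about the nonlinear system itself.

Invariance alone has been studied extensively.
For \emph{linear} surrogates, structural characterizations are available~\cite{heeg,shang,deka}.
In particular, a mild controllability condition then forces the system to be affine if the dictionary contains the state~\cite{heeg}.
For \emph{bilinear} surrogates, the known criteria are less explicit.
An exact lifting exists if and only if the iterated Lie derivatives of the state span a finite-dimensional space~\cite{fliess}, see also~\cite{kuan}.
Recently,~\cite{katayama} showed that the Lie algebra of the system must be finite-dimensional and gave a sufficient condition based on nilpotent ideals.
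Explicit constructions typically start from polynomial systems with a feedforward structure~\cite{brunton,belabbaschen,iacob}.
Such a structure is sufficient for an exact bilinear lifting, but it is not necessary.
A converse is known for polynomial systems having a balanced linear lifting with a single visible observable~\cite{belabbas}.
Concerning feasibility,~\cite{source} notes that the linear part of the surrogate must be stabilizable, and~\cite{hanna} relates quadratic control Lyapunov functions of bilinear surrogates to stabilizability by constant inputs.
Both statements concern the surrogate rather than the system.

In this work, we show that feasibility makes the feedforward structure necessary.
We consider analytic systems that are accessible at an equilibrium with invertible Jacobian, or accessible on all of $\bbR^n$.
If the design of~\cite{source} is feasible for some invariant dictionary, then $n$ linear combinations of the observables form coordinates $y=(y_1,\dots,y_\ell)$, $y_j\in\bbR^{n_j}$, in which all observables are polynomials and
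\begin{equation}\label{eq:triangular}
    \dot y_j = F_j(u)\,y_j + q_j(y_1,\dots,y_{j-1},u),\quad j=1,\dots,\ell.
\end{equation}
Here, the matrices $F_j$ and the polynomial maps $q_j$ are affine in $u$.
Together with stabilizability of the linearization and an eigenvalue condition on the occurring monomials, this is also sufficient (Theorem~\ref{thm:main}).
The numbers of states, inputs, and observables are arbitrary, and the system is not assumed to be polynomial.
We then relax each of the two hypotheses.
For an invertible Jacobian, the form~\eqref{eq:triangular} already follows if the exact surrogate is locally asymptotically controllable to the origin (Theorem~\ref{thm:anydesign}).
Further, sequences of non-invariant dictionaries with vanishing residual cover no additional accessible system, as long as the liftings and surrogate matrices are bounded and the tolerated error is fixed (Theorem~\ref{thm:approx}).

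Our arguments build on classical ideas.
Krener~\cite{krener77} used the Levi decomposition to decompose control systems, and Crouch~\cite{crouch} realized finite Volterra series by linear blocks with polynomial links.
The systems considered here generally have infinite Volterra series and non-solvable Lie algebras.
The new step is to show that feasibility makes the lifted state space algebraic and places a fixed point of a Levi factor on it.
The coordinates are then obtained by adapting the Chevalley--Rosenlicht parametrization of unipotent orbits~\cite[Sec.~3.1]{corwin}.

Section~\ref{sec:prelim} fixes the setting and reformulates feasibility.
Section~\ref{sec:algebraic} shows that the observables are algebraic, and Section~\ref{sec:classification} derives the classification.
Section~\ref{sec:approx} treats approximately invariant dictionaries.
Examples and counterexamples follow in Section~\ref{sec:examples}, and open cases are listed in Section~\ref{sec:conclusion}.

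\emph{Notation:}
We set $[m]=\{1,\dots,m\}$ and use Euclidean and induced norms.
A subscript $\bbC$ denotes complexification.
Vector fields act on functions by $X\phi=D\phi\,X$, and $[X,Y]=DY\,X-DX\,Y$.
A complex number is \emph{stable} if its real part is negative.
A function $\phi$ is \emph{algebraic} if $q(x,\phi(x))\equiv0$ for a nonzero polynomial $q$.
The semisimple part of a matrix $A$ is $\As$.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:setting} describes the systems and liftings under consideration, and Section~\ref{sec:design} recalls the controller design.

\subsection{Problem setting}\label{sec:setting}

We study systems
\begin{equation}\label{eq:system}
    \dot x=f(x)+\sum_{i=1}^m g_i(x)u_i
\end{equation}
on an open connected set $\Omega\subseteq\bbR^n$ containing the origin.
Throughout, $f$ and the $g_i$ are real analytic and $f(0)=0$.
The linearization is $(J,\Gamma)$ with $J=Df(0)$ and $\Gamma=[g_1(0)\ \cdots\ g_m(0)]$.
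The system is \emph{accessible} at $x$ if the Lie algebra generated by $f,g_1,\dots,g_m$ spans $\bbR^n$ at $x$.
At the origin, this holds in particular if $(J,\Gamma)$ is controllable.
The \emph{observation space} $\bbO$ is the smallest vector space of functions that contains $1,x_1,\dots,x_n$ and is invariant under $f,g_1,\dots,g_m$.

A \emph{lifting} is a $\mathcal C^1$ map $\Phi=(\phi_1,\dots,\phi_N)$ with $\Phi(0)=0$ and $\phi_k(x)=x_k$ for $k\in[n]$.
A \emph{surrogate} is a system
\begin{equation}\label{eq:surrogate}
    \dot z=Az+B_0u+\sum_{i=1}^m u_iB_iz,\qquad z\in\bbR^N .
\end{equation}
Its \emph{residual} $r(x,u)$ is the derivative of $\Phi$ along~\eqref{eq:system} minus the right-hand side of~\eqref{eq:surrogate} at $z=\Phi(x)$.
We call $\bbV=\spn\{1,\phi_1,\dots,\phi_N\}$ an \emph{invariant dictionary} if the $\phi_k$ are linearly independent and analytic on $\Omega$, and $f,g_1,\dots,g_m$ map $\bbV$ into itself.
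Then $\bbO\subseteq\bbV$, and there is a unique \emph{exact} surrogate, i.e., one with $r\equiv0$.
Section~\ref{sec:approx} shows that, for systems accessible at the origin, analyticity of the observables does not restrict the resulting system class.

We use the following standard terminology from normal-form theory.
Take complex coordinates $\eta$ in which a matrix $J$ is in Jordan form with diagonal entries $\lambda_k$.
The monomial $\eta^\alpha$ has the \emph{weight} $\sum_k\alpha_k\lambda_k$ and is called stable if its weight is.
On homogeneous polynomials of a given degree, the monomials of weight $\mu$ span the generalized $\mu$-eigenspace of the derivative along $Jx$.
The semisimple part of this operator is the derivative along $J_{\mathrm s}x$.

\subsection{Feasibility of the controller design}\label{sec:design}

The design of~\cite[Thm.~7]{source} takes a surrogate, a tolerance $c_r>0$ for the error bound $\|r(x,u)\|\le c_r(\|\Phi(x)\|+\|u\|)$, and an ellipsoid for the lifted state.
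We call it \emph{feasible} if its LMIs have a solution for some ellipsoid.
The decision variables include $P\succ0$, $L\in\bbR^{m\times N}$, and $\tau>0$.
Let
\begin{multline*}
    \Xi=AP+B_0L+(AP+B_0L)^\top\\ +\tau I+\tfrac{2c_r^2}{\tau}(P^2+L^\top L).
\end{multline*}
We need only two facts, both obtained by Schur complements.
First, every solution satisfies $\Xi\prec0$, whatever the ellipsoid, the multiplier, and the scheduling gain.
This follows from the first and third block rows and columns of the stability LMI.
Second, for the ball of radius $\rho$, the multiplier $\lambda I\succ0$, and no gain scheduling, the LMIs reduce to
\begin{equation}\label{eq:lmi}
    \Xi+\lambda\sum_{i=1}^mB_iB_i^\top+\tfrac{\rho^2}{\lambda}L^\top L\prec0,
    \quad 0\prec P\preceq\rho^2I .
\end{equation}

In~\cite{source}, the design is applied to an estimate of the exact surrogate, which motivates the following notion.
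\begin{definition}\label{def:certifiable}
    An invariant dictionary is \emph{admissible} if, for some $c_r>0$, the design is feasible for a surrogate whose matrices $A$ and $B_0$ each differ from the exact ones by at most $c_r$ in norm.
    System~\eqref{eq:system} is \emph{certifiable} if it has an admissible dictionary.
\end{definition}
The tolerance and the region of attraction may be arbitrarily small.
Our goal is to determine the certifiable systems.

\begin{proposition}\label{prop:feasible}
    If the design is feasible for~\eqref{eq:surrogate}, then
    \begin{equation}\label{eq:margin}
        \left\|\xi^*\begin{bmatrix}A-sI&B_0\end{bmatrix}\right\|>\sqrt2\,c_r\|\xi\|
    \end{equation}
    for all $0\neq\xi\in\bbC^N$ and $\operatorname{Re}s\ge0$.
    For an invariant dictionary $\bbV$, the following are equivalent:
    \begin{enumerate}
        \item[(i)] $\bbV$ is admissible.
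        \item[(ii)] The pair $(A,B_0)$ of the exact surrogate is stabilizable.
        \item[(iii)] $(J,\Gamma)$ is stabilizable and $f$ has only stable eigenvalues on
        $\bbW=\{\phi\in\bbV\mid\phi(0)=0,\ D\phi(0)=0\}$.
    \end{enumerate}
\end{proposition}
\begin{proof}
    Let $\|\xi\|=1$, $e^*=\xi^*[A-sI\ \ B_0]$, and $v=\left[\begin{smallmatrix}P\\L\end{smallmatrix}\right]\xi$.
    Since $\xi^*(AP+B_0L)\xi=s\,\xi^*P\xi+e^*v$, we have
    \begin{align*}
        0>\xi^*\Xi\xi&\ge-2\|e\|\|v\|+\tau+\tfrac{2c_r^2}{\tau}\|v\|^2\\
        &\ge2\|v\|(\sqrt2c_r-\|e\|),
    \end{align*}
    which gives~\eqref{eq:margin}.
    The estimated and the exact matrix $[A\ B_0]$ differ by at most $\sqrt2c_r$, so (i) implies (ii) by the Hautus test.

    Under (ii), use the exact surrogate and choose $P\succ0$ and $L$ with $AP+B_0L+(AP+B_0L)^\top\prec0$.
    The first inequality in~\eqref{eq:lmi} holds if $\tau=c_r$ and $\lambda=\rho$ are small.
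    It is homogeneous in $(P,L,\tau,\lambda)$, so scaling these variables down yields the second one and hence (i).

    Finally, exactness gives $AD\Phi(0)=D\Phi(0)J$ and $B_0=D\Phi(0)\Gamma$.
    Thus, $(A,B_0)$ is block triangular, with the pair $(J,\Gamma)$ on $T=\im D\Phi(0)$ and an unactuated block on $\bbR^N/T$.
    The transpose of the latter represents $f$ on $\bbW=\{h^\top\Phi\mid h\perp T\}$.
    Hence, (ii) and (iii) are equivalent.
\end{proof}
Feasibility is therefore a spectral condition at a single point.
The next two sections show that, combined with invariance, it constrains the system on all of $\Omega$.

\section{Algebraic structure of admissible dictionaries}\label{sec:algebraic}

In Sections~\ref{sec:algebraic} and~\ref{sec:classification}, $\bbV$ is an invariant dictionary and~\eqref{eq:surrogate} is its exact surrogate.
We first describe the lifted state space near the origin and then parametrize it by polynomials.

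\subsection{The Lie algebra of a dictionary}

The set $M=\Phi(\Omega)$ is an analytic graph over $\Omega$ with tangent space $T=\im D\Phi(0)$ at the origin.
Let $\fg$ be the Lie algebra of \emph{all} vector fields $X$ on $\Omega$ with $X\bbV\subseteq\bbV$.
Through $\Phi$, we identify $\fg$ with the affine vector fields on $\bbR^N$ that are tangent to $M$, and $\bbV$ with the affine functions.
Then $f,g_i\in\fg$ and $\fg(0)=\{X(0)\mid X\in\fg\}\subseteq T$.

Write $T=T^-\oplus T^+$ for the spectral subspaces of $A|_T$ belonging to the stable and to the remaining eigenvalues.
Fix an $\As$-invariant complement of $T$.
Near the origin, $M$ consists of the points $w+\varphi(w)$, $w\in T$, where the analytic map $\varphi$ takes values in this complement and vanishes to second order.

\begin{lemma}\label{lm:semisimple}
    The vector field $S(z)=\As z$ belongs to $\fg$.
    If $\bbV$ is admissible, then $\varphi$ vanishes on $T^+$, it is a polynomial on $T^-$, and $\ker\As\subseteq T^+\subseteq\fg(0)$.
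\end{lemma}
\begin{proof}
    On $k$-jets of functions at $0\in\bbR^N$, the operator $S$ is the semisimple part of the derivative along $Az$, and thus a polynomial in it.
    As $Az$ is tangent to $M$, both preserve the space of $k$-jets of analytic functions vanishing on $M$.
    For $q(z)=z_j-\phi_j(z_1,\dots,z_n)$, the analytic function $(Sq)\circ\Phi$ therefore vanishes to every order at $0$, and hence on $\Omega$.
    So $S$ is tangent to $M$.

    Near the origin, tangency reads $D\varphi(w)\As w=\As\varphi(w)$.
    Thus, the weight of each monomial in the Taylor series of $\varphi$ is an eigenvalue of $A$ on $\bbR^N/T$.
    For admissible $\bbV$, these eigenvalues are stable.
    No monomial on $T^+$ is stable, and only finitely many monomials on $T^-$ have a given weight.
    This proves the claims on $\varphi$.
    Further, $T^+$ is the entire spectral subspace of $A$ for the closed right half-plane.
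    It contains $\ker\As$ and, by stabilizability, lies in the controllable subspace of $(A,B_0)$.
    The latter lies in $\fg(0)$, because $\im B_0\subseteq\fg(0)$ and $[X,f](0)=AX(0)$ for $X\in\fg$.
\end{proof}

\subsection{Polynomial parametrization of the lifted state space}

The results below involve three hypotheses:
\begin{itemize}
    \item[] (H1) The dictionary $\bbV$ is admissible.
    \item[] (H2) The system is accessible at the origin.
    \item[] (H3) The Jacobian $J$ is invertible.
\end{itemize}

\begin{theorem}\label{thm:algebraic}
    Let $\bbV$ be an invariant dictionary.
    If any two of (H1)--(H3) hold, then every function in $\bbV$ is algebraic.
\end{theorem}
\begin{proof}
    We split $T=T_1\oplus T_2$ by setting
    \begin{equation*}
        (T_1,T_2)=\begin{cases}
            (T^-,T^+)&\text{under (H1), (H2)},\\
            (T^+,T^-)&\text{under (H1), (H3)},\\
            (T,\{0\})&\text{under (H2), (H3)}.
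        \end{cases}
    \end{equation*}
    By Lemma~\ref{lm:semisimple}, and since (H2) gives $\fg(0)=T$, in each case $T_1\subseteq\fg(0)$, $\As$ is invertible on $T_1$, and $\varphi$ is a polynomial on $T_2$.

    The map $X\mapsto[X,S]$ is semisimple on affine vector fields, preserves $\fg$, and satisfies $[X,S](0)=\As X(0)$.
    Hence, there are $X_1,\dots,X_d\in\fg_\bbC$ with $[X_j,S]=\lambda_jX_j$ and $\lambda_j\neq0$ whose values at $0$ form a basis of $(T_1)_\bbC$.
    The operator $X_j$ shifts the eigenvalues of $S$ on $\bbV_\bbC$ by $-\lambda_j$ and is therefore nilpotent.
    Its flow $\Theta^j_t$ is thus affine in the state and polynomial in $t$.
    Consequently,
    \begin{equation*}
        (t,w)\mapsto\Theta^1_{t_1}\circ\dots\circ\Theta^d_{t_d}(w+\varphi(w))
    \end{equation*}
    is a polynomial map on $\bbC^d\times(T_2)_\bbC\cong\bbC^n$.
    Near zero, it takes values in the complexification of $M$, and its differential at zero is onto $T_\bbC$.
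    It therefore parametrizes this manifold near the origin.

    For $\phi\in\bbV$, the functions $x_1,\dots,x_n,\phi$ become $n+1$ polynomials in $n$ variables, which are algebraically dependent.
    So $q(x,\phi(x))=0$ holds near $0$ for some $q\neq0$, and then on $\Omega$.
    Passing to the real or imaginary part makes $q$ real.
\end{proof}
Under (H2) or (H3), an admissible dictionary thus cannot contain $\sin x_1$, $e^{x_1}$, $\tanh x_1$, or a Gaussian.
The components of $f$ and $g_i$ lie in $\bbV$, so they are algebraic as well.

\section{Classification of certifiable systems}\label{sec:classification}

We construct the coordinates in Section~\ref{sec:coordinates}, prove the main result in Section~\ref{sec:main}, and turn to other controller designs in Section~\ref{sec:any}.

\begin{definition}
    \emph{Triangular coordinates} for~\eqref{eq:system} are an analytic diffeomorphism $y$ from $\Omega$ onto an open subset of $\bbR^n$ such that $y(0)=0$, the inverse $x=\pi(y)$ is polynomial, and the system takes the form~\eqref{eq:triangular}.
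\end{definition}
In such coordinates, $\bbO$ consists of polynomials.
Weights of monomials in $y$ refer to the Jacobian of the drift of~\eqref{eq:triangular} at the origin.

\subsection{Construction of triangular coordinates}\label{sec:coordinates}

We use Mostow's theorem~\cite{mostow},~\cite[Thm.~VIII.4.3]{hochschild}.
It states that a linear algebraic group in characteristic zero is a semidirect product $\mathsf U\rtimes\mathsf H$ of its unipotent radical $\mathsf U$ and a linearly reductive subgroup $\mathsf H$, and that $\mathsf H$ can be chosen to contain any given linearly reductive subgroup.
Linearly reductive means that all rational representations are completely reducible.

\begin{lemma}\label{lm:levi}
    Let all functions in $\bbV$ be algebraic.
    Then $\fg$ is the Lie algebra of a real algebraic group $\mathsf G=\mathsf U\rtimes\mathsf H$ of affine maps of $\bbR^N$, where $\mathsf U$ is unipotent and $\mathsf H$ contains all $e^{t\As}$ and fixes a point $p\in\ker\As$.
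\end{lemma}
\begin{proof}
    Let $\mathcal I$ be the ideal of polynomials vanishing on $M$, and let $\mathsf G$ be the algebraic group of affine bijections preserving $\mathcal I$.
    Its Lie algebra consists of the affine vector fields $X$ with $X\mathcal I\subseteq\mathcal I$, and so contains $\fg$.
    Conversely, for each $k>n$ choose a nonzero $q_k(z_1,\dots,z_n,z_k)\in\mathcal I$ of minimal degree in $z_k$.
    By minimality and analyticity, $\partial q_k/\partial z_k\neq0$ on an open dense subset of $M$.
    On a dense subset, the tangent space of $M$ is therefore the common kernel of the $Dq_k$.
    If $X\mathcal I\subseteq\mathcal I$, then $X$ is tangent to $M$ on this subset, and hence everywhere.

    By Lemma~\ref{lm:semisimple}, $\mathsf G$ contains the Zariski closure of $\{e^{t\As}\}$.
    This subgroup is diagonalizable over $\bbC$ and thus linearly reductive, so we may choose $\mathsf H$ to contain it.
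    The constants have an $\mathsf H$-invariant complement in $\bbV$.
    Any such complement consists of the affine functions vanishing at a unique point $p$.
    Then $\mathsf H$ fixes $p$, and in particular $\As p=0$.
\end{proof}

The point $p$ need not be the lift of a state.
If it is, accessibility yields the desired structure.

\begin{proposition}\label{prop:coordinates}
    In the setting of Lemma~\ref{lm:levi}, suppose that $p=\Phi(x^\star)$ and that the system is accessible at $x^\star\in\Omega$.
    Then there are triangular coordinates $y$ whose components span an $S$-invariant subspace of $\bbV$, and every function in $\bbV$ is a polynomial in $y$.
\end{proposition}
\begin{proof}
    Write $\fg=\fu+\fh$ for the Lie algebras of $\mathsf U$ and $\mathsf H$.
    The fields in $\fh$ vanish at $x^\star$, so those in $\fu$ span $\bbR^n$ there.
    We first select the coordinates and then express the observables in them.

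    \textit{Part I: Selection of the coordinates:}
    Take a maximal chain $\bbR=\bbV_0\subset\bbV_1\subset\dots\subset\bbV_\kappa=\bbV$ of $\fg$-invariant subspaces.
    The ideal $\fu$ acts by nilpotent operators.
    By Engel's theorem, it annihilates a nonzero vector of $\bbV_k/\bbV_{k-1}$, and the annihilated vectors form a $\fg$-invariant subspace.
    Maximality of the chain gives
    \begin{equation}\label{eq:lowering}
        \fu\,\bbV_k\subseteq\bbV_{k-1}.
    \end{equation}
    Let $E_k=\{D\phi(x^\star)\mid\phi\in\bbV_k\}$ and
    \begin{equation*}
        K_k=\{\phi\in\bbV_k\mid D\phi(x^\star)\in E_{k-1}\}\supseteq\bbV_{k-1}.
    \end{equation*}
    By~\eqref{eq:lowering}, $K_k$ is $\fu$-invariant.
    It is also $\fh$-invariant.
    Indeed, for $X\in\fh$ we have $D(X\phi)(x^\star)=D\phi(x^\star)DX(x^\star)$.
    So if $\phi$ and $\psi\in\bbV_{k-1}$ have the same differential at $x^\star$, then so do $X\phi$ and $X\psi$.
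    Therefore, either $K_k=\bbV_k$, in which case $E_k=E_{k-1}$, or $K_k=\bbV_{k-1}$.

    Let $k_1<\dots<k_\ell$ be the indices of the second kind.
    As $S$ is semisimple and vanishes at the origin, $\bbV_{k_j-1}$ has an $S$-invariant complement in $\bbV_{k_j}$ consisting of functions that vanish at $0$.
    Let the components of $y_j$ be a basis of it.
    By induction on $k$, the differentials at $x^\star$ of the components of all $y_j$ with $k_j\le k$ form a basis of $E_k$.
    Since $\bbV$ contains the state, $y=(y_1,\dots,y_\ell)$ is a local chart at $x^\star$.

    \textit{Part II: Polynomial dependence:}
    For $t_j\in\bbR^{n_j}$, choose $X_j\in\fu$, depending linearly on $t_j$, such that $(X_jy_j)(x^\star)=t_j$ and $(X_jy_i)(x^\star)=0$ for $i\neq j$.
    Then $(X_j\psi)(x^\star)=0$ for all $\psi\in\bbV_{k_j-1}$.
    With~\eqref{eq:lowering}, we obtain for these $\psi$
    \begin{equation}\label{eq:exp}
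        (e^{X_j}\psi)(x^\star)=\psi(x^\star),\quad
        (e^{X_j}y_j)(x^\star)=y_j(x^\star)+t_j .
    \end{equation}
    For small $t$, let $\chi(t)$ be the point reached from $x^\star$ by following $X_\ell,\dots,X_1$ in this order, each for unit time.
    For $\phi\in\bbV$,
    \begin{equation*}
        \phi(\chi(t))=(e^{X_\ell}\cdots e^{X_1}\phi)(x^\star),
    \end{equation*}
    which is a polynomial in $t$ by nilpotency.
    If $\phi\in\bbV_k$, then~\eqref{eq:exp} allows us to delete the factors with $k_j>k$ from the left.
    So $\phi(\chi(t))$ depends only on the $t_j$ with $k_j\le k$.

    Moreover, the components of $e^{X_{j-1}}\cdots e^{X_1}y_j-y_j$ lie in $\bbV_{k_j-1}$ by~\eqref{eq:lowering}.
    Hence,~\eqref{eq:exp} gives
    \begin{equation*}
        y_j(\chi(t))=t_j+\theta_j(t_1,\dots,t_{j-1})
    \end{equation*}
    with polynomials $\theta_j$.
    Thus, $\chi$ covers a neighborhood of $x^\star$, and recursively each $t_j$ is a polynomial in $y_1,\dots,y_j$.
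    Every $\phi\in\bbV_k$ is therefore a polynomial in the $y_j$ with $k_j\le k$.
    This holds near $x^\star$ and, by analyticity, on $\Omega$.

    In particular, $x=\pi(y(x))$ on $\Omega$ with a polynomial map $\pi$, so $y$ is a diffeomorphism onto its image.
    Finally, the components of $fy_j$ and $g_iy_j$ lie in $\bbV_{k_j}$.
    Each is thus a linear function of $y_j$ plus a polynomial in $y_1,\dots,y_{j-1}$, which is~\eqref{eq:triangular}.
\end{proof}

\subsection{Necessary and sufficient conditions}\label{sec:main}

\begin{assumption}\label{ass:regular}
    Either (a) the system is accessible at the origin and $J$ is invertible, or (b) $\Omega=\bbR^n$ and the system is accessible at every point.
\end{assumption}
Case (a) is a condition at a single point.
Case (b) allows for integrators and includes globally feedback linearizable systems.

\begin{theorem}\label{thm:main}
    Let Assumption~\ref{ass:regular} hold.
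    System~\eqref{eq:system} is certifiable if and only if $(J,\Gamma)$ is stabilizable and there are triangular coordinates in which all monomials of degree at least two occurring in $\bbO$ are stable.
    Moreover, for every admissible dictionary $\bbV$, such coordinates can be chosen within $\bbV$, and such that $\bbV$ consists of polynomials whose monomials of degree at least two are stable.
\end{theorem}
\begin{proof}
    \textit{Part I: Necessity:}
    Let $\bbV$ be admissible.
    Then $(J,\Gamma)$ is stabilizable by Proposition~\ref{prop:feasible}.
    Since (H1) and (H2) hold, Theorem~\ref{thm:algebraic} and Lemma~\ref{lm:levi} provide the point $p$, and $p\in\ker\As\subseteq T^+$ by Lemma~\ref{lm:semisimple}.

    In case (a), $\As$ is invertible on $T$, so $p=0=\Phi(0)$.
    In case (b), let $\Pi=[I_n\ 0]$.
    Since $\varphi$ vanishes on $T^+$, we have $\Phi(\Pi w)=w$ for all small $w\in T^+$.
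    Both sides are analytic on the whole subspace $T^+$, so $p=\Phi(\Pi p)$.
    In both cases, Proposition~\ref{prop:coordinates} yields triangular coordinates $y$ within $\bbV$.

    The span of the components of $y$ is $S$-invariant, so $S$ is a linear vector field in these coordinates.
    Its matrix represents $\As|_T$, the semisimple part of the Jacobian of the drift.
    Hence, $S$ multiplies each monomial by its weight.
    Now let $\phi\in\bbV$.
    Its affine part in $y$ lies in $\bbV$, so the remaining part lies in $\bbW$.
    The operators $S$ and $f$ have the same eigenvalues on $\bbW$, and these are stable.
    Thus, all monomials of the remaining part are stable.

    \textit{Part II: Sufficiency:}
    Let $d\ge1$ bound the degrees of the $q_j$ in~\eqref{eq:triangular}, and assign the degree $d^{j-1}$ to the components of $y_j$.
    Then $f$ and the $g_i$ do not increase this degree of a polynomial.
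    As $\pi$ is polynomial, $\bbO$ is finite-dimensional and hence an invariant dictionary.
    Suppose that $f\phi=\mu\phi$ for some nonzero $\phi\in\bbO_\bbC$ vanishing to second order at $0$.
    The lowest homogeneous part of $\phi$ is then an eigenvector, with eigenvalue $\mu$, of the derivative along the linearized drift.
    So $\mu$ is the weight of a monomial of degree at least two in $\phi$, and it is stable.
    By Proposition~\ref{prop:feasible}, $\bbO$ is admissible.
\end{proof}

Theorem~\ref{thm:main} shows that, under Assumption~\ref{ass:regular}, the nonlinear part of an admissible dictionary can represent only a change of coordinates and polynomial feedforward couplings.
All feedback loops lie within the blocks, which are already bilinear.
If $f$ and the $g_i$ are polynomial, we may take $\bbV=\bbO$.
Then $y$ is polynomial, too, so the system is triangularized by a polynomial automorphism of $\bbR^n$.

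The result also clarifies what is assumed when the dictionary is known and the dynamics are not.
The chain $(\bbV_k)$ depends only on the dictionary, and the last step in the proof of Proposition~\ref{prop:coordinates} applies to every $X\in\fg$.
Hence, if $\bbV$ is admissible for one system satisfying Assumption~\ref{ass:regular}, then \emph{all} systems leaving $\bbV$ invariant have the form~\eqref{eq:triangular} in the same coordinates.
Only the coefficients remain to be learned from data.

\subsection{General controller designs}\label{sec:any}

A less conservative controller for the surrogate might not require $(A,B_0)$ to be stabilizable.
In case (a), this does not remove the triangular structure.

\begin{theorem}\label{thm:anydesign}
    Let Assumption~\ref{ass:regular}(a) hold and let $\bbV$ be an invariant dictionary.
    Suppose that, for every initial value in a neighborhood of $0\in\bbR^N$, some locally bounded input makes the solution of the exact surrogate converge to zero.
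    Then~\eqref{eq:system} has triangular coordinates.
\end{theorem}
\begin{proof}
    By (H2), (H3), and Theorem~\ref{thm:algebraic}, Lemma~\ref{lm:levi} applies.
    In view of Proposition~\ref{prop:coordinates}, it suffices to show $p=0$.

    Let $\mathsf G_\bbC$ and $\mathsf H_\bbC$ be the identity components of the complex Zariski closures of $\mathsf G$ and $\mathsf H$.
    Choose a maximal torus $\mathsf D$ of $\mathsf H_\bbC$ containing all $e^{t\As}$.
    As $\mathsf U$ is unipotent, $\mathsf D$ is also maximal in $\mathsf G_\bbC$.
    For $X$ in the Lie algebra of $\mathsf D$, we have $X(0)\in T_\bbC$ and $\As X(0)=[X,S](0)=0$, so $X(0)=0$ by (H3).
    Thus, $\mathsf D$ fixes $0$ and $p$, and hence $\epsilon p$ for all $\epsilon\in\bbR$.

    In an affine variety, the orbit of a point fixed by a maximal torus is closed~\cite[Sec.~2.13]{steinberg}.
    Indeed, its orbit under a Borel subgroup containing the torus is the orbit of a unipotent group and thus closed, and the quotient by the Borel subgroup is complete.
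    Solutions of the surrogate remain in $\mathsf G_\bbC$-orbits, because $f,g_i\in\fg$.
    For all small $\epsilon$, the closed orbit of $\epsilon p$ therefore contains $0$, i.e., $\epsilon p\in\mathsf G_\bbC\cdot0$.
    This orbit is a smooth subvariety with tangent space $\fg_\bbC(0)=T_\bbC$ at the origin, so $p\in T$.
    Now $\As p=0$ and (H3) give $p=0$.
\end{proof}
Theorem~\ref{thm:anydesign} covers sum-of-squares designs, predictive control, and discontinuous feedback, whenever they guarantee convergence of the exact surrogate from a full neighborhood in the lifted space.
It does not cover methods that exploit the constraint $z\in M$.

\section{On approximately invariant dictionaries}\label{sec:approx}

We now drop invariance and ask only that the residual tends to zero while the design tolerates a fixed error.
The dictionaries may be unrelated to each other and may grow without bound.
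However, their norms and those of the surrogate matrices have to remain bounded.

\begin{theorem}\label{thm:approx}
    Let~\eqref{eq:system} be accessible at the origin.
    It is certifiable if and only if there are neighborhoods $\bbX\subseteq\Omega$ and $\bbU\subseteq\bbR^m$ of zero, constants $C,c_r>0$, and liftings $\Phi^\nu:\bbX\to\bbR^{N_\nu}$, $\nu\in\mathbb N$, with surrogates such that
    \begin{enumerate}
        \item[(i)] $\sup_{\bbX}\|\Phi^\nu\|$, $\|A^\nu\|$, and $\|B_0^\nu\|,\dots,\|B_m^\nu\|$ are at most $C$,
        \item[(ii)] the design with tolerance $c_r$ is feasible for every $\nu$,
        \item[(iii)] the residuals tend to zero uniformly on $\bbX\times\bbU$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    For a certifiable system, take a constant sequence given by the exact surrogate.
    For the converse, we construct an exact lifting into a Hilbert space and show that it is finite-dimensional.

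    \textit{Part I: The limit lifting:}
    Fix a free ultrafilter on $\mathbb N$.
    Let $\mathcal H$ be the ultraproduct of the spaces $\bbR^{N_\nu}$, i.e., the Hilbert space of bounded sequences modulo those tending to zero along the ultrafilter~\cite{heinrich}.
    By (i), the given sequences define bounded operators $A,B_0,\dots,B_m$ and a map $\Phi:\bbX\to\mathcal H$ with $\Phi(0)=0$.
    Each $x_k$ is a bounded linear functional of $\Phi(x)$.
    By (iii) and variation of constants, $\Phi$ maps trajectories in $\bbX$ with constant input in $\bbU$ to solutions of~\eqref{eq:surrogate} in $\mathcal H$, in both time directions.

    By accessibility~\cite{krener74}, there are flows $\Theta^1,\dots,\Theta^n$ of constant inputs in $\bbU$ and an arbitrarily small $t^*\in\bbR^n$ such that $t\mapsto\Theta_t(0)$ has full rank at $t^*$, where $\Theta_t=\Theta^n_{t_n}\circ\dots\circ\Theta^1_{t_1}$.
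    Then $\chi(t)=\Theta_{t^*}^{-1}(\Theta_t(0))$ is an analytic parametrization of a neighborhood of the origin.
    The map $\Phi\circ\chi$ is a composition of flows of bounded affine vector fields and hence analytic.
    So $\Phi$ is analytic near $0$, where its residual vanishes.

    \textit{Part II: Stability of the unactuated part:}
    From now on, all spaces are complexified.
    Let $\mathcal T_k$ be the span of the Taylor coefficients of $\Phi$ at $0$ up to degree $k$.
    Comparing coefficients in $D\Phi\,f=A\Phi$ shows that these finite-dimensional spaces are $A$-invariant.
    Since $\im B_0\subseteq\mathcal T_1$, the controllable subspace $\mathcal R$ of $(A,B_0)$ lies in $\mathcal T_1$.

    By (ii), inequality~\eqref{eq:margin} passes to $\mathcal H$ in non-strict form.
    On the $A^*$-invariant space $\mathcal R^\perp$, where $B_0^*$ vanishes, $A^*-sI$ is thus bounded below for all $\operatorname{Re}s\ge0$.
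    A spectral value with maximal real part lies on the boundary of the spectrum and is an approximate eigenvalue.
    Hence, $A^*$ has stable spectrum on $\mathcal R^\perp$, and so has $A$ on $\mathcal H/\mathcal R$.
    Consequently, all eigenvalues of $A$ on $\mathcal T_k/\mathcal R$ are stable.
    For $k=1$, this says that $(J,\Gamma)$ is stabilizable.

    \textit{Part III: Finite dimension:}
    Let $\bbF$ be the space of germs $c+h\circ\Phi$ at $0$, with $c\in\bbC$ and $h$ a bounded linear functional.
    It contains the state and is invariant under $f$ and the $g_i$.
    Let $\mathcal P_k$ consist of the degree-$k$ Taylor terms of those germs in $\bbF$ that have no terms of lower degree.
    For $k\ge1$, these germs are the $h\circ\Phi$ with $h|_{\mathcal T_{k-1}}=0$.
    Thus, $\mathcal P_k$ is the dual of $\mathcal T_k/\mathcal T_{k-1}$, and the derivative along $Jx$ acts on it as the transpose of $A$.
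    The weight of a monomial occurring in $\mathcal P_k$ is therefore an eigenvalue of $A$ on this quotient.
    It has modulus at most $C$, and it is stable if $k\ge2$.

    By accessibility, each $v\in\bbR^n$ equals $X(0)$ for a vector field $X$ with $X\bbF\subseteq\bbF$.
    Taking lowest-order terms gives $\partial_v\mathcal P_k\subseteq\mathcal P_{k-1}$.
    Differentiation causes no cancellation between distinct monomials.
    So every quadratic divisor of a monomial occurring in $\mathcal P_k$ occurs in $\mathcal P_2$ and is stable.
    Hence, at most one of the $k$ linear factors of such a monomial is not stable.

    Choose $\sigma>0$ such that all stable eigenvalues of $J$ have real part at most $-\sigma$.
    The real part of the weight then lies between $-C$ and $C-(k-1)\sigma$, which shows $\mathcal P_k=\{0\}$ for $k>1+2C/\sigma$.
    Since a nonzero analytic germ has a nonzero lowest-order term, $\bbF$ is finite-dimensional.

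    The space $\bbF$ contains the germs of $\bbO$, so $\bbO$ is finite-dimensional by analyticity and thus an invariant dictionary.
    An eigenfunction of $f$ in $\bbO_\bbC$ that vanishes to second order has its lowest term in some $\mathcal P_k$ with $k\ge2$.
    Its eigenvalue is therefore stable, and $\bbO$ is admissible by Proposition~\ref{prop:feasible}.
\end{proof}
Theorem~\ref{thm:approx} requires no bounds on the decision variables or the ellipsoids.
Applied to a constant sequence, it also shows that no accessible system is gained by exact liftings that are merely $\mathcal C^1$, have linearly dependent components, or are defined only near the origin.
The bound on the matrices cannot be omitted, see Section~\ref{sec:transcendental}.
The theorem makes no statement about a single non-invariant dictionary with a fixed nonzero residual.

\section{Examples}\label{sec:examples}

We first illustrate the classification and then examine the role of each hypothesis.

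\subsection{Certifiable systems in low dimensions}

Let $n=2$ and $m=1$, and let Assumption~\ref{ass:regular} hold.
In the coordinates of Theorem~\ref{thm:main}, a certifiable system is either bilinear or of the form
\begin{align*}
    \dot y_1&=(\alpha_1+\beta_1u)y_1+\gamma u,\\
    \dot y_2&=(\alpha_2+\beta_2u)y_2+a(y_1)+b(y_1)u,
\end{align*}
with polynomials $a,b$, $a(0)=0$, and $\alpha_1<0$.
The sign follows because $a,b\in\bbV$ and $y_1^k$ has weight $k\alpha_1$.
Conversely, such a system with $x=y$ and stabilizable linearization is certifiable, using $y_2$ and powers of $y_1$ as observables.
The benchmark of~\cite{brunton} used in~\cite{source} has this form with $\beta_1=\beta_2=\gamma=0$.

An unstable coordinate may enter a nonlinear term in higher dimensions.
For $\alpha>0$, consider
\begin{equation*}
    \dot x_1=x_1+u,\quad \dot x_2=-\alpha x_2+u,\quad \dot x_3=2x_3+x_1x_2+u .
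\end{equation*}
The linearization is controllable, and the only nonlinear monomial in $\bbO$ is $x_1x_2$, which has weight $1-\alpha$.
By Proposition~\ref{prop:feasible}, the system is certifiable exactly if $\alpha>1$.

\subsection{Invariant dictionaries without triangular coordinates}

No two of (H1)--(H3) imply the form~\eqref{eq:triangular}, even locally.
To see this, note that the vector fields with components $F_jy_j+q_j(y_1,\dots,y_{j-1})$ form a Lie algebra.
Mapping such a field to $-\diag(F_1,\dots,F_\ell)$ is a homomorphism with solvable kernel.
Hence, every semisimple subalgebra embeds into $\bigoplus_j\mathfrak{gl}(n_j)$.

1) \emph{Without (H1):}
With $\omega=\sqrt{1+\|x\|^2}$, let
\begin{equation*}
    \dot x_1=-x_2,\qquad \dot x_2=x_1+\omega u .
\end{equation*}
Since $\dot\omega=x_2u$, the lifting $(x_1,x_2,\omega-1)$ is exact.
Both cases of Assumption~\ref{ass:regular} hold, and $f,g_1$ generate the simple Lie algebra $\mathfrak{so}(2,1)$.
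A triangular form would thus have a single block, making all fields affine.
A semisimple Lie algebra of affine vector fields has a common zero by complete reducibility.
As $J$ is invertible, this zero would be the origin, contradicting $g_1(0)\neq0$.
The system is globally feedback linearizable.
Nevertheless, by Theorem~\ref{thm:anydesign}, none of its exact surrogates can be steered to zero from a full neighborhood.

2) \emph{Without (H2):}
The following example is based on Bass's non-triangular group action~\cite{bass}.
With $\delta=x_1x_3-x_2^2$, let
\begin{equation*}
    \dot x=-x+u\,\delta(x)\begin{bmatrix}0&x_1&2x_2\end{bmatrix}^\top .
\end{equation*}
Since $g_1\delta=0$, the lifting $(x,\delta x_1,\delta x_2,\delta^2x_1)$ is exact, with $A=-\diag(1,1,1,3,3,5)$.
So (H1) and (H3) hold.
The field $g_1$ vanishes to second order at $0$.
In a triangular form, its diagonal blocks would therefore vanish, and it would not depend on $y_\ell$.
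Its zero set would then be locally invariant under translations of $y_\ell$.
But this set is the cone $\delta=0$, whose only singular point is the origin.

3) \emph{Without (H3):}
On $\Omega=\{x\in\bbR^3\mid x_1>-1\}$, parametrize matrices of rank one by
\begin{equation*}
    Z(x)=\begin{bmatrix}1+x_1&x_2\\x_3&\frac{x_2x_3}{1+x_1}\end{bmatrix}.
\end{equation*}
With $E=\diag(0,1)$ and $\Sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the rank-preserving equation
\begin{equation*}
    \dot Z=-EZ-2ZE+u(Z+\Sigma Z+Z\Sigma)
\end{equation*}
defines a system on $\Omega$.
The lifting $(x,Z_{22})$ is exact, with $A=\diag(0,-2,-1,-3)$ and $B_0=[1\ 1\ 1\ 0]^\top$.
So (H1) and (H2) hold.
Decomposing $g_1$ into eigenvectors of $[\,\cdot\,,f]$ shows that the Lie algebra of the system contains the left and right multiplications by all traceless matrices.
These form $\mathfrak{sl}(2)\oplus\mathfrak{sl}(2)$, which has no faithful representation of dimension three.
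Hence, there is no triangular form.
The system is accessible on all of $\Omega$, so $\Omega=\bbR^n$ cannot be dropped from Assumption~\ref{ass:regular}(b).

\subsection{Transcendental nonlinearities}\label{sec:transcendental}

A single hypothesis does not suffice in Theorem~\ref{thm:algebraic}.
The system $\dot x_1=u$, $\dot x_2=-x_2$ with the additional observable $x_2e^{x_1}$ satisfies (H1).
The system $\dot x=u$ with $\sin x$ and $\cos x-1$ satisfies (H2).
The system $\dot x_1=x_1$, $\dot x_2=-x_2$ with $\sin(x_1x_2)$ satisfies (H3).

For the inverted pendulum,~\cite{source} uses the non-invariant lifting $(x_1,x_2,\sin x_1)$.
By Theorem~\ref{thm:algebraic}, this lifting cannot be extended to an admissible dictionary for any system satisfying (H2) or (H3).
The pendulum itself is accessible and has $\sin x_1\in\bbO$.
It is thus not certifiable and admits no sequence as in Theorem~\ref{thm:approx}.

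Finally, the system
\begin{equation*}
    \dot x_1=-x_1+u,\qquad\dot x_2=-x_2+\sin x_1
\end{equation*}
is not certifiable for the same reason.
On $\bbX=(-\frac12,\frac12)^2$, take $\Phi^\nu=(x_1,x_2,x_1^2,\dots,x_1^\nu)$ and truncate the sine series.
The liftings are uniformly bounded and the residuals tend to zero.
The Taylor coefficients of the sine have Euclidean norm below $1.1$, so $A^\nu+(A^\nu)^\top\preceq-0.9I$.
Then~\eqref{eq:lmi} holds for $P=I$, $L=0$, $\tau=0.4$, $c_r=0.1$, $\rho=1$, and a small $\lambda$ depending on $\nu$.
All conditions of Theorem~\ref{thm:approx} are met except for the bound on the matrices.

\section{Conclusion}\label{sec:conclusion}

We determined which analytic systems admit an invariant dictionary with a feasible Koopman-based LMI design, assuming accessibility either at an equilibrium with invertible Jacobian or on all of $\bbR^n$.
They are the systems with stabilizable linearization that have triangular coordinates in which the observation space contains only stable nonlinear monomials.
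For an invertible Jacobian, the triangular form is necessary for any design that locally stabilizes the exact surrogate.
The class is also unchanged for bounded sequences of asymptotically exact surrogates with a fixed tolerance.

Some cases remain open.
If the Jacobian is singular and accessibility holds only at the origin, we proved algebraicity but obtained no normal form.
In particular, we do not know whether $\Omega=\bbR^n$ then suffices for triangular coordinates.
Sequences of surrogates with unbounded matrices and the discrete-time setting of~\cite{safedmd} are further topics for future work.

\end{document}
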